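# Quantum thermodynamics beyond the von Neumann entropy: a cube-root law for circuit depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caputo, Gerolin, Monina, Pelikh and Portinale extended the duality theory of constrained Gibbs states to general convex regularizers. We show that shallow state preparation does not extend with it. We consider translation-invariant nearest-neighbour chains of $n$ spins, with the energy fixed at its thermal value at a given positive temperature. The regularizer is of power type, for example quadratic. For the transverse-field Ising chain, every mixture of outputs of local circuits of depth $o(n^{1/3})$ is asymptotically orthogonal to the minimizer. For every chain with a nontrivial conserved energy current, the Rényi free energy of any fixed order above one, at depth $D\le cn$, exceeds the Gibbs free energy by at least $cn/D^3$. Both exponents are exact for such chains once three suitable free qubits are added to each site, when circuits may use arbitrary ancillas.

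## 1. Introduction

Let $H,Q_0,\dots,Q_M$ be Hermitian matrices, let $q_0,\dots,q_M\in\mathbb R$ and $\varepsilon>0$, and let $\varphi:[0,\infty)\to\mathbb R$ be continuous, convex and superlinear. Caputo, Gerolin, Monina, Pelikh and Portinale [1] study the problem
$$
\inf\big\{\operatorname{Tr}[H\pi]+\varepsilon\operatorname{Tr}[\varphi(\pi)]\ :\ \pi\ge0,\ \operatorname{Tr}[Q_i\pi]=q_i,\ 0\le i\le M\big\}. \tag{1.1}
$$
Suppose that $Q_0>0$, that some admissible operator is positive definite, and that the Legendre transform $\psi=\varphi^*$ is $C^1$. By [1, Theorem 2.5], the minimizer is then unique and has the form
$$
\pi=\psi'\Big(\frac{\sum_i\alpha_iQ_i-H}{\varepsilon}\Big),\qquad \alpha_i\in\mathbb R. \tag{1.2}
$$

For $\varphi(z)=z\log z$ this is a Gibbs state, and the hybrid quantum–classical algorithms of [2] work by preparing such states. Gibbs states of local Hamiltonians are separable at high temperature [3]. In one dimension they have preparations of polylogarithmic and even constant depth [4, 5]. The authors of [1] propose carrying the hybrid algorithms over to quadratic and Tsallis regularizers. We determine what this change costs in circuit depth, already when the energy is the only measured observable.

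The closest earlier work is that of Giudice, Çakan, Cirac and Bañuls [6]. They study the minimizers for power regularizers under the name of maximal Rényi ensembles, and approximate them numerically by tensor networks. The entanglement of pure states with small energy variance is studied in [7, 8]. Strong on-site symmetries can keep thermal states entangled at high temperature [9], and a counting argument gives long-range entanglement in the zero-momentum sector [10]. We know of no earlier depth lower bound growing with $n$ for the states (1.2) at fixed temperature in one dimension. The obstruction found here comes from energy transport.

### 1.1 Contributions and organization of the paper

Section 2 contains the precise statements. Section 3 collects known estimates and shows that the minimizer is concentrated in an energy window of bounded width.

**Transport and the echo inequality (Section 4).** A conserved current changes the energy of a block of length $\ell$ by about $\sqrt\ell$ in a time of order $\ell$. A state with finite correlation range can reproduce this only if its block energies fluctuate strongly or its echo $\operatorname{Tr}[\sigma e^{itH}]$ is small.

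**Lower bounds (Section 5).** We exclude both alternatives for states that overlap the minimizer, and for states of nearly optimal Rényi free energy. This gives the bounds $n^{1/3}$ and $n/D^3$.

**Sharpness (Section 6).** For chains with added free qubits, we resolve the identity into approximate energy eigenstates. Apart from a part of negligible thermal weight, these have depth $n^{1/3+o(1)}$.

## 2. Setting and statement of the main results

Each of the sites $1,\dots,n$ carries a copy of a fixed finite-dimensional Hilbert space. For an interval $I$ put
$$
H_I=\sum_{x,x+1\in I}h_x+\sum_{x\in I}h'_x,\qquad H=H_{[1,n]},
$$
where $h_x$ and $h'_x$ are translates of fixed Hermitian two-site and one-site operators. Fix $\beta>0$ and set
$$
\mathcal Z=\operatorname{Tr}e^{-\beta H},\qquad \rho=e^{-\beta H}/\mathcal Z,\qquad U=\operatorname{Tr}[H\rho].
$$
We write $\langle A\rangle_\sigma=\operatorname{Tr}[\sigma A]$ and $A(t)=e^{itH}Ae^{-itH}$, and denote the normalized trace by $\operatorname{tr}$. Constants $c,C>0$ may depend on the interaction, on $\beta$ and on the regularizer, but never on $n$.

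We consider (1.1) with $(Q_0,q_0)=(\mathbb I,1)$ and $(Q_1,q_1)=(H,U)$. The state $\rho>0$ is admissible. The minimizer $\pi$ is independent of $\varepsilon$, and for the von Neumann entropy it equals $\rho$.

We say that $\varphi$ is of *power type* if $\psi\in C^1$ and $(\psi')^\theta$ is concave on $\{\psi'>0\}$ for some $\theta>0$. Examples are $z^2/2$, $z^{1+\theta}$, and the Tsallis regularizers $(z^{1+\theta}-z)/\theta$.

**Definition 2.1 (Short-range states).** A state $\sigma$ is *$R$-dependent* if $\sigma_{X\cup Y}=\sigma_X\otimes\sigma_Y$ whenever $\max X+R<\min Y$. Let $\mathcal M_R$ be the convex hull of these states.

Let $\mathcal C_D$ be the convex hull of the states obtained from a product state by at most $D$ layers of channels on disjoint pairs of neighbouring sites. Each site may carry an ancilla of any finite dimension, discarded at the end.

Mixtures of shallow circuits are the usual notion of a trivial thermal state [11]. Disjointness of backward light cones gives $\mathcal C_D\subset\mathcal M_{2D}$. Any channel on an interval of length $\ell$ has depth $O(\ell)$: move the interval into one ancilla, apply the channel, and move it back.

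**Definition 2.2 (Ballistic and padded chains).** On the infinite chain, let $e_x=h_x+\frac12(h'_x+h'_{x+1})$ be the energy density and $J_x=i[e_{x-1},e_x]$ the energy current. The chain is *ballistic* if there are translates $J'_x$ of a local operator such that
$$
i\sum_y[e_y,J_x]=J'_x-J'_{x+1},\qquad\text{and}\qquad c_0:=\sum_y\operatorname{tr}[J_xJ_y]>0 .
$$
The chain is *padded* if each site includes three qubits that interact with nothing and have excitation energies $1,u,u^2$, where $u=2^{1/3}-1$.

The Ising chain $-\sum \mathsf Z_x\mathsf Z_{x+1}-\Gamma\sum\mathsf X_x$ with $\Gamma\ne0$, which appears in the experiments of [1], is ballistic. A direct computation gives
$$
J_x=\Gamma(\mathsf Y_x\mathsf Z_{x+1}-\mathsf Z_{x-1}\mathsf Y_x),\qquad J'_x=2\Gamma^2(\mathsf Y_{x-1}\mathsf Y_x-\mathsf Z_{x-1}\mathsf Z_x).
$$
The Heisenberg chain is also ballistic [12]. Padding does not change the current.

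**Theorem 2.3 (Lower bound for the minimizer).** *Let $H$ be the Ising chain or a padded ballistic chain, and let $\varphi$ be of power type. For every $\delta>0$ there is $c_\delta>0$ such that, for all large $n$,*
$$
\tfrac12\|\pi-\sigma\|_1\ge1-\delta\qquad\text{for all }\sigma\in\mathcal M_R,\quad R\le c_\delta n^{1/3}.
$$

In particular, $\pi$ is asymptotically orthogonal to every fully separable state, at temperatures where $\rho$ is itself separable.

Our second result concerns the value of the objective. For $\theta>0$ define the Rényi entropy and the free energy gap by
$$
S_{1+\theta}(\sigma)=-\theta^{-1}\log\operatorname{Tr}\sigma^{1+\theta},\qquad \Delta_\theta(\sigma)=\beta\langle H\rangle_\sigma-S_{1+\theta}(\sigma)+\log\mathcal Z .
$$

**Theorem 2.4 (Lower bound for the value).** *Let $H$ be ballistic and let $\theta>0$. There is $c>0$ such that*
$$
\Delta_\theta(\sigma)\ge c\,n/R^3\qquad\text{for all }\sigma\in\mathcal M_R,\quad 1\le R\le cn .
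$$
*Suppose in addition that $H$ is the Ising chain or is padded, that $\varphi(z)=z^{1+\theta}$, and that $n$ is large. Then every such $\sigma$ with $\langle H\rangle_\sigma=U$ satisfies*
$$
\operatorname{Tr}[\varphi(\sigma)]\ge n^{-C}e^{cn/R^3}\operatorname{Tr}[\varphi(\pi)] .
$$

**Theorem 2.5 (Sharpness).** *Let $H$ be any padded chain and let $0<\gamma<1$.*

1. *If $\varphi$ is of power type, the trace distance from $\pi$ to $\mathcal C_{n^{1/3+\gamma}}$ tends to zero.*
2. *For all $\theta>0$, $n\ge2$ and $D\ge1$, some $\sigma\in\mathcal C_D$ has $\Delta_\theta(\sigma)\le C_\gamma(nD^{\gamma-3}+\log n)$.*

Thus the minimizer of a padded ballistic chain has depth $n^{1/3+o(1)}$ at every fixed error in $(0,1)$.

**Remark 2.6 (Scope).** For unpadded chains we prove only lower bounds. The upper bounds count layers, not elementary gates. The lower bounds do not cover measurements followed by global feed-forward, and they do not rule out computing local expectation values of $\pi$ by other means.

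## 3. Preliminaries

We use three known estimates. The first two hold uniformly when some bonds $h_x$ are deleted. In both, $A$ is supported in an interval $I$.

**(LR)** *Lieb–Robinson bound* [13]. For each $\mu\ge1$ there is $v_\mu\ge1$ with the following property. If the Hamiltonian is restricted to an interval containing the $r$-neighbourhood of $I$, then $A(t)$ changes by at most $C_\mu\|A\|e^{\mu(v_\mu|t|-r)}$. We put $v=v_1$.

**(AR)** *Araki's bound* [14; 15, Section 3]. For $y$ in a bounded real interval, $\|e^{yH}Ae^{-yH}\|\le C^{|I|}\|A\|$. Moreover, $e^{yH}Ae^{-yH}$ is within $C^{|I|}e^{-r}\|A\|$ of an operator supported in the $r$-neighbourhood of $I$.

**(MX)** *Mixing* [15, Section 8]. If $X=[1,x]$ and $Y=[x+r,n]$, then $\|(\rho_X\otimes\rho_Y)^{-1}\rho_{X\cup Y}-\mathbb I\|\le Ce^{-cr}$.

The spectral radius is invariant under similarity. Hence (MX) places $\rho_{X\cup Y}$ between $(1\pm Ce^{-cr})\rho_X\otimes\rho_Y$ in the operator order, and these inequalities pass to subsets of $X$ and $Y$. For $k$ intervals at mutual distance at least $\ell$, induction gives
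$$
\rho_{I_1\cup\dots\cup I_k}\le \exp(Cke^{-c\ell})\,\rho_{I_1}\otimes\dots\otimes\rho_{I_k}. \tag{3.1}
$$
Covariances in $\rho$ also decay exponentially. A sum of bounded local terms over an interval of length $\ell$ therefore has variance at most $C\ell$. Splitting each quadruple of sites at its largest gap bounds its fourth central moment by $C\ell^2$.

Let $\nu$ be the law of $H$ in the state $\rho$.

**Lemma 3.1 (Energy distribution).** *Let $H$ be the Ising chain or a padded chain. There is $L_0$ such that, for large $n$ and every interval $I\subset\mathbb R$,*
$$
\nu(I)\le \frac{C(1+|I|)}{\sqrt n},\qquad\quad \nu(I)\ge \frac{c|I|}{\sqrt n}\quad\text{if }|I|\ge L_0\text{ and } I\subset[U-2\sqrt n,U+2\sqrt n].
$$
*If $H$ is padded, then $\nu(I)\le C\eta/\sqrt n$ whenever $|I|=\eta>0$ and $n\ge n_\eta$, with $C$ independent of $\eta$.*

*Proof.* In both cases the energy is a sum $X+X'$ of independent variables. Here $\operatorname{Var}X'\le Cn$, and $X$ is a sum of $n$ independent, uniformly bounded variables with total variance at least $cn$.

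For a padded chain, $X$ is the energy of the free qubits. For the Ising chain we take $X'=0$. The Jordan–Wigner transformation gives $H=\sum_k\omega_ks_k$, with $|\omega_k|\le C$, $\sum\omega_k^2=\operatorname{tr}H^2\ge n-1$, and signs $s_k$ that are independent in $\rho$.

Now condition on $X'$ and apply the Berry–Esseen theorem to $X$. For the lower bound, restrict to $|X'-\mathbb EX'|\le C\sqrt n$, an event of probability at least $1/2$.

In the padded case the summands are identically distributed and non-lattice, because $u$ is irrational. The last claim then follows from the Edgeworth expansion with remainder $o(n^{-1/2})$ [16, XVI.4]. ∎

**Lemma 3.2 (Shape of the minimizer).** *Let $H$ be as in Lemma 3.1 and let $\varphi$ be of power type. Then $\pi=p(H)$, where $p$ is continuous, nonincreasing and eventually zero. For large $n$ there is $E_*$ such that $\pi=F(H)\rho$ with*
$$
F(E):=\mathcal Ze^{\beta E}p(E)\le C\sqrt n\,e^{-\beta|E-E_*|/2}. \tag{3.2}
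$$

*Proof.* By (1.2), $p(E)=\psi'(a-bE)$ for some $a,b$. If $b\le0$, then $p$ is nondecreasing and $\langle H\rangle_\pi\ge\operatorname{tr}H>U$. Hence $b>0$.

The function $p^\theta$ is nonincreasing, nonconstant, and concave where it is positive. It therefore vanishes for large $E$ and grows at most linearly at $-\infty$. It follows that $F$ is log-concave and attains its maximum $F_*$ at some point $E_*$.

At $E_*$, the concave function $p^\theta$ is touched from above by $p(E_*)^\theta e^{-\theta\beta(E-E_*)}$. On its support it thus lies below the tangent line of this exponential. With $y=\beta(E-E_*)$, we obtain
$$
F(E)\le F_*(1-\theta y)_+^{1/\theta}e^y\le CF_*e^{-|y|/2}.
$$
By concavity, the slope of $\log F$ has modulus at least $c$ at distance more than $C$ from $E_*$.

Suppose $E_*>U+\sqrt n$. Then $F\le F(U)$ to the left of $U$, while $F\ge e^{c\sqrt n}F(U)>0$ on $[U+\sqrt n/4,U+\sqrt n/2]$. Lemma 3.1 and the variance bound give
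$$
\int(E-U)F\,d\nu\ge F(U)\sqrt n\,(ce^{c\sqrt n}-C)>0,
$$
which contradicts the energy constraint. If $E_*<U-\sqrt n$, the mirror argument makes the integral negative; this is immediate when $F(U)=0$. Hence $|E_*-U|\le\sqrt n$.

Since $p$ is nonincreasing,
$$
1=\int F\,d\nu\ge F_*e^{-\beta L_0}\,\nu([E_*-L_0,E_*])\ge cF_*/\sqrt n.\qquad∎
$$

## 4. Energy transport and the echo inequality

In this section and the next, $H$ is ballistic and $\ell$ is larger than a suitable constant. Let $B$ be an interval of length $\ell$ whose $\ell$-neighbourhood $\Lambda$ lies in the chain. For a constant $\kappa\in(0,1)$, put
$$
T=\frac{\ell}{8v},\qquad \lambda=\frac\kappa{\sqrt\ell},\qquad W^s=e^{isH_\Lambda}e^{i\lambda H_B}e^{-isH_\Lambda},\qquad Y_B=(W^T-W^0)^\dagger(W^T-W^0).
$$
The operator $Y_B$ is supported in $\Lambda$ and satisfies $0\le Y_B\le4$. By (LR) and the bound $\|[H_\Lambda,H_B]\|\le C$,
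$$
\|W^s-W^0(s)\|\le Ce^{-c\ell}\quad(0\le s\le T+1),\qquad \|\partial_sW^s\|\le C\lambda. \tag{4.1}
$$

The next lemma is a finite-volume form of Mazur's bound [17, 12].

**Lemma 4.1 (Thermal transport).** *There are $\kappa,y_0>0$ such that $\langle Y_B\rangle_\rho\ge2y_0$ for all such $\ell$ and $B$.*

*Proof.* All expectations are in $\rho$. Write $B=[x,y]$ and $J=\sum_{|z-x|\le\ell/2}J_z$. The commutator $i[H,J]$ consists of two bounded terms, located near $x\pm\ell/2$.

*Step 1: $\operatorname{Var}J\ge c\ell$.* Let $|z-x|\le\ell/2-2$. The normalized partial trace over $[z-3,z+3]$ sends $J_z$ to $0$, since $J_z$ is a commutator. It therefore sends $J_zJ$ to $c_0\mathbb I$.

This partial trace is the average of $V^\dagger(\cdot)V$ over the Weyl unitaries $V$ of that interval. Let $O_z$ be the average of $(\rho^{-1}V\rho)V^\dagger J_z$. Cyclicity of the trace gives $\langle O_z\rangle=0$ and $\langle O_zJ\rangle=c_0$.

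By (AR) and (MX), $|\langle O_zO_{z'}^\dagger\rangle|\le Ce^{-c|z-z'|}$. With $O=\sum_zO_z$, the Cauchy–Schwarz inequality yields
$$
c\ell^2\le|\langle O(J-\langle J\rangle)\rangle|^2\le\langle OO^\dagger\rangle\operatorname{Var}J\le C\ell\operatorname{Var}J .
$$

*Step 2: the block energy moves.* The continuity equation $i[H,e_z]=J_z-J_{z+1}$ and the stationarity of $\rho$ give
$$
\operatorname{Cov}(J_z-J_{z+1},J)=-\operatorname{Cov}(e_z,i[H,J])=O\big(e^{-c(\ell/2-|z-x|)}\big).
$$
Hence $\operatorname{Var}J=\ell\operatorname{Cov}(J_x,J)+O(1)$, and Step 1 implies $|\operatorname{Cov}(J_x,J)|\ge c$.

For $0\le s\le T$, the operators $J_x(s)$ and $J_y(s)$ are supported within distance $\ell/4+1$ of $x$ and $y$, up to an error $O(e^{-c\ell})$. By (MX), both $\operatorname{Cov}(J_y(s),J)$ and
$$
\partial_s\operatorname{Cov}(J_x(s),J)=-\operatorname{Cov}(J_x(s),i[H,J])
$$
are $O(e^{-c\ell})$. Thus $\int_0^T(J_x(s)-J_y(s))\,ds$ has covariance of modulus at least $c\ell$ with $J$.

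This integral differs from $H_B(T)-H_B$ by an operator of norm at most $C$. Since $\operatorname{Var}J\le C\ell$, we conclude that $\langle(H_B(T)-H_B)^2\rangle\ge c\ell$.

*Step 3: exponentiation.* Let $X=H_B-\langle H_B\rangle$. Taylor's formula and stationarity give
$$
\|(e^{i\lambda X(T)}-e^{i\lambda X})\rho^{1/2}\|_2\ge c\lambda\sqrt\ell-\lambda^2\langle X^4\rangle^{1/2}\ge c\kappa-C\kappa^2 .
$$
Choose $\kappa$ small and apply (4.1). ∎

Let $1\le g\le\ell$. Partition the chain into consecutive *cells*
$$
B_1,G_1,B_2,\dots,G_{N-1},B_N,
$$
where $|G_j|=g$, $|B_j|=\ell$ for $j<N$, and $\ell\le|B_N|<3\ell$. Then $n/(3\ell)\le N\le n/\ell$. We assume $N\ge8$.

Let $\mathcal J$ be the set of positive multiples of $4$ below $N$, so that $|\mathcal J|\ge N/8$. For $j\in\mathcal J$, the $\ell$-neighbourhoods $\Lambda_j$ of $B_j$ are separated by at least $\ell+4g$ sites. Define
$$
Y=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}Y_{B_j},\qquad \chi(t)=\langle e^{itH}\rangle_\sigma,\qquad m_j=\big\langle|H_{B_j}-\langle H_{B_j}\rangle_\sigma|\big\rangle_\sigma,\qquad \bar m(\sigma)=\frac1N\sum_{j=1}^Nm_j .
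$$

**Proposition 4.2 (Echo inequality).** *If $\sigma$ is $g$-dependent and $0<t\le1$, then*
$$
\langle Y\rangle_\sigma\le C\,\frac{1+\bar m(\sigma)}{\sqrt\ell}+\frac{C\ell}{t}\Big(\frac1N\log\frac1{|\chi(t)|}+e^{-c\ell}\Big)^{1/2}.
$$
*The constants do not depend on $\ell$, $g$, $t$ or $\sigma$.*

*Proof.* All expectations are in $\sigma$, and $j$ ranges over $\mathcal J$.

*Step 1: reduction to a short time.* Put $z_j=e^{i\lambda\langle H_{B_j}\rangle}$ and $a_j(s)=1-\operatorname{Re}\langle\bar z_jW_j^s\rangle$. Then $\|(W_j^s-z_j)\sigma^{1/2}\|_2^2=2a_j(s)$, so
$$
\langle Y_{B_j}\rangle\le4a_j(0)+4a_j(T).
$$
Also $a_j(0)\le\lambda m_j$, because $1-\cos x\le|x|$. Define
$$
A_j=\frac1T\int_0^T\operatorname{Re}(\bar z_jW_j^s)\,ds,\qquad \eta_j=\langle A_j-A_j(t)\rangle .
$$
The operator $A_j$ is a Hermitian contraction supported in $\Lambda_j$. By (4.1),
$$
\eta_j=\frac1T\int_0^t\big(a_j(T+s)-a_j(s)\big)ds+O(e^{-c\ell})=\frac tT\big(a_j(T)-a_j(0)+O(\lambda)\big)+O(e^{-c\ell}).
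$$
Therefore
$$
\langle Y_{B_j}\rangle\le C\lambda(1+m_j)+\frac{C\ell}t\big(|\eta_j|+e^{-c\ell}\big).
$$
By the Cauchy–Schwarz inequality, it remains to prove that
$$
|\chi(t)|^2\le\exp\Big(-\frac18\sum_j\eta_j^2+CNe^{-c\ell}\Big). \tag{4.2}
$$

*Step 2: a product test.* Let $O_j=\exp(\eta_jA_j/4)$, whose spectrum lies in $[e^{-1/2},e^{1/2}]$, and let $O=\prod_jO_j$. Writing $e^{itH}=(e^{itH}O^{1/2})O^{-1/2}$ gives
$$
|\chi(t)|^2\le\langle O(t)\rangle\langle O^{-1}\rangle=\langle O(t)\rangle\prod_j\langle O_j^{-1}\rangle .
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\langle O_j(t)\rangle\langle O_j^{-1}\rangle\le\exp(-\eta_j^2/4+\eta_j^2/8).
$$
Hence (4.2) follows from
$$
\langle O(t)\rangle\le\exp(CNe^{-c\ell})\prod_j\langle O_j(t)\rangle. \tag{4.3}
$$

*Step 3: proof of (4.3).* Restrict the evolution of $O_j$ to the $(k+1)\ell/4$-neighbourhood of $\Lambda_j$, for $k=0,1,\dots$, and take successive differences. This gives $O_j(t)=\sum_{k\ge0}O_{j,k}$. By (LR), $\|O_{j,k}\|\le Ce^{-ck\ell}$ for $k\ge1$. Moreover, $\mu_j:=\langle O_{j,0}\rangle\ge e^{-1/2}$ and $\|O_{j,0}\|\le e\mu_j$.

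Consider a term $\prod_jO_{j,k_j}$ in the expansion of $O(t)$. Call $j$ *free* if $k_j=0$ and the supporting interval of its factor is at distance more than $g$ from all the others. At most $C\sum_jk_j$ indices are not free.

By $g$-dependence, each free index contributes exactly the factor $\mu_j$ to the expectation. Bounding the other factors by their norms, we get
$$
\Big|\Big\langle\prod_jO_{j,k_j}\Big\rangle\Big|\le\prod_j\mu_j\,(Ce^{-c\ell})^{k_j}.
$$
Sum over all $(k_j)$ and use $\mu_j\le(1+Ce^{-c\ell})\langle O_j(t)\rangle$. ∎

## 5. Proofs of the lower bounds

We write
$$
A=\sum_jH_{B_j},\qquad G=\sum_jH_{G_j},\qquad H^0=A+G.
$$
The cell Hamiltonians commute, so we may treat them as classical random variables. The difference $H-H^0$ consists of fewer than $2N$ bonds.

### 5.1 Distance from the minimizer

*Proof of Theorem 2.3.* Fix a small $\delta>0$. Take $\ell=\lfloor an^{1/3}\rfloor$ and $g=\lfloor\ell/K\rfloor$. The constants $a\le1\le K$ will depend on $\delta$ but not on $n$. We prove that the trace distance from $\pi$ to $\mathcal M_g$ is at least $1-6\sqrt\delta$ for large $n$. As $\delta$ is arbitrary, this suffices.

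*Step 1: three tests passed by $\pi$.* Let $V=\sum_j(H_{G_j}-\langle H_{G_j}\rangle_\rho)^2$. Each summand has norm at most $Cg^2$ and mean at most $C_1g$ in $\rho$. Consider the spectral projections
$$
P_1=\mathbf 1(|H-E_*|\le w),\qquad P_2=\mathbf 1(V\le2C_1gN),\qquad P_3=\mathbf 1(Y\ge y_0).
$$
By Lemmas 3.1 and 3.2, some $w=w(\delta)\ge1$ gives $\langle P_1\rangle_\pi\ge1-\delta$.

By (3.1), the marginals of $\rho$ on $\bigcup G_j$ and on $\bigcup\Lambda_j$ are at most twice the corresponding products. Bernstein's inequality and Lemma 4.1 then show that $P_2$ and $P_3$ fail in $\rho$ with probability at most $2e^{-cN/g}\le 2e^{-cn^{1/3}}$. Since $\pi\le C\sqrt n\,\rho$, we have $\langle P_i\rangle_\pi\ge1-\delta$ for all three tests.

In Steps 2–4, $\sigma$ is a $g$-dependent state with $\langle P_1\rangle_\sigma>\delta$ and $\langle P_2\rangle_\sigma>\delta$. We show that $\langle P_3\rangle_\sigma\le\delta$.

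*Step 2: times with a large echo.* For $0<\tau\le1/w$,
$$
\frac1\tau\int_{-\tau}^\tau\Big(1-\frac{|t|}\tau\Big)e^{-itE_*}\chi(t)\,dt=\Big\langle\operatorname{sinc}^2\frac{\tau(H-E_*)}2\Big\rangle_\sigma\ge0.9\,\delta ,
$$
where $\operatorname{sinc}x=(\sin x)/x$. The range $|t|\le\delta\tau/4$ contributes at most $\delta/2$. Hence
$$
|\chi(t)|\ge\delta/4\quad\text{for some }t\in[\delta\tau/4,\tau]. \tag{5.1}
$$

*Step 3: block energies fluctuate little.* The summands of $V$ are independent in $\sigma$, so $\operatorname{Var}_\sigma V\le Cg^2\langle V\rangle_\sigma$. If $\langle V\rangle_\sigma>4C_1gN$, Chebyshev's inequality would give $\langle P_2\rangle_\sigma\le Cg/N\to0$. Thus
$$
\operatorname{Var}_\sigma G\le\langle V\rangle_\sigma\le Cn/K .
$$
Apply (5.1) with $\tau=c\delta\sqrt{K/n}$, where $c$ is so small that $\tau(\operatorname{Var}_\sigma G)^{1/2}\le\delta/16$. Let $t$ be the resulting time.

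Under the evolution generated by $H^0$, each bond of $H-H^0$ stays in its two adjacent cells. At time $s$, the sum of these bonds therefore has variance at most $CN$ in $\sigma$, and its mean has moved by at most $CN|s|$. Duhamel's formula gives
$$
\big|\chi(t)-e^{it\langle H-H^0\rangle_\sigma}\langle e^{itH^0}\rangle_\sigma\big|\le C(t\sqrt N+t^2N)=o(1).
$$
Replacing $G$ by its mean costs at most $\delta/16$. Hence $|\langle e^{itA}\rangle_\sigma|\ge\delta/8$.

The variables $H_{B_j}$ are independent and bounded by $C\ell=o(1/t)$. Symmetrization and the inequality $\cos x\le1-x^2/4$ for $|x|\le1$ give
$$
|\langle e^{itH_{B_j}}\rangle_\sigma|^2\le\exp\big(-\tfrac12t^2\operatorname{Var}_\sigma H_{B_j}\big).
$$
It follows that $\sum_j\operatorname{Var}_\sigma H_{B_j}\le4t^{-2}\log(8/\delta)\le C_\delta n/K$. Thus $\bar m(\sigma)\le C_\delta\sqrt{\ell/K}$.

*Step 4: the third test fails.* Apply Proposition 4.2 at the time provided by (5.1) with $\tau=1/w$. Since $\ell/\sqrt N\le Ca^{3/2}$,
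$$
\langle Y\rangle_\sigma\le C_\delta(K^{-1/2}+a^{3/2})+o(1).
$$
Choose $K$ large and $a$ small, so that this is at most $\delta y_0$ for large $n$. Markov's inequality gives $\langle P_3\rangle_\sigma\le\delta$.

*Step 5: mixtures.* By Steps 2–4, every $\sigma\in\mathcal M_g$ is a mixture of at most three states $\sigma^{(i)}$ with $\langle P_i\rangle_{\sigma^{(i)}}\le\delta$.

The fidelity $f(\pi,\sigma)=\operatorname{Tr}(\pi^{1/2}\sigma\pi^{1/2})^{1/2}$ is subadditive in $\sigma$ and does not decrease under measurements. Measuring $P_i$ gives $f(\pi,\sigma^{(i)})\le2\sqrt\delta$. Hence
$$
\tfrac12\|\pi-\sigma\|_1\ge1-f(\pi,\sigma)\ge1-6\sqrt\delta .\qquad∎
$$

### 5.2 The free energy gap

*Proof of Theorem 2.4.* We may assume that $R$ is an integer. Take $g=R$ and $\ell=KR$, with a large integer constant $K$. The condition $R\le cn$ ensures $N\ge8$.

Write $\sigma=\sum_ip_i\sigma_i$ with $R$-dependent $\sigma_i$. Put
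$$
\Delta=\Delta_\theta(\sigma),\qquad \Xi=\ell\,(\Delta/N+e^{-c\ell})^{1/2},
$$
where $c$ is no larger than the decay rates in (3.1) and Proposition 4.2. It suffices to prove $\Xi\ge c_1$ with $c_1>0$ independent of $K$. Indeed, for large $K$ we have $\ell^2e^{-c\ell}\le c_1^2/2$, and then $\Delta\ge c_1^2N/(2\ell^2)\ge cn/R^3$. We may assume $\Xi\le1$.

*Step 1: $\sigma$ is locally thermal.* The von Neumann entropy dominates $S_{1+\theta}$, so the relative entropy satisfies $S(\sigma\|\rho)\le\Delta$. Let $(I_j)$ be either the family $(G_j)$ or the family $(\Lambda_j)_{j\in\mathcal J}$. Subadditivity of entropy, (3.1) with operator monotonicity of the logarithm, and data processing give
$$
\sum_jS(\sigma_{I_j}\|\rho_{I_j})\le S\Big(\sigma_{\cup I_j}\Big\|\bigotimes_j\rho_{I_j}\Big)\le\Delta+CNe^{-c\ell}.
$$
By Pinsker's inequality, the average of $\|\sigma_{I_j}-\rho_{I_j}\|_1$ is at most $C\Xi/\ell$. Consequently,
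$$
\langle Y\rangle_\sigma\ge2y_0-C\Xi,\qquad \frac1N\sum_j\big\langle|H_{G_j}-\langle H_{G_j}\rangle_\rho|\big\rangle_\sigma\le C\sqrt g. \tag{5.2}
$$

*Step 2: exponential moments.* Let $s=\beta\theta/(1+\theta)$. For Hermitian $H'$, define
$$
L_i(H')=\log\big\langle e^{-s(H'-\langle H'\rangle_{\sigma_i})}\big\rangle_{\sigma_i}\ge0.
$$
Jensen's inequality, followed by Hölder's inequality for Schatten norms, gives
$$
\sum_ip_iL_i(H')\le\log\big\langle e^{-s(H'-\langle H'\rangle_\sigma)}\big\rangle_\sigma\le\frac\theta{1+\theta}\Big(\beta\langle H'\rangle_\sigma-S_{1+\theta}(\sigma)+\log\operatorname{Tr}e^{-\beta H'}\Big).
$$
Since $\|H-H^0\|\le CN$, we obtain
$$
\sum_ip_iL_i(H)\le\Delta,\qquad\sum_ip_iL_i(H^0)\le\Delta+CN\le CN. \tag{5.3}
$$

*Step 3: the echo is not small.* The entire function $\chi_i(z)=\langle e^{iz(H-\langle H\rangle_{\sigma_i})}\rangle_{\sigma_i}$ is bounded by $e^{L_i(H)}$ on the strip $0\le\operatorname{Im}z\le s$. By Jensen's inequality, $\chi_i(is/2)\ge1$.

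Let $\omega>0$ be the harmonic measure of $[1/2,1]$ in this strip, seen from $is/2$. The two-constants theorem gives
$$
0\le\omega\log\max_{[1/2,1]}|\chi_i|+(1-\omega)L_i(H).
$$
Thus some $t_i\in[1/2,1]$ satisfies $\log(1/|\chi_i(t_i)|)\le CL_i(H)$.

*Step 4: block energies fluctuate little.* Fix $i$. Let $\mathbb E$ refer to the joint law of the cell energies in $\sigma_i$, and let $X_j$ and $X'_j$ be the centred energies of $B_j$ and $G_j$. Put
$$
f_j=1+\mathbf 1(X_j<0)-\mathbb P(X_j<0)\in[0,2],\qquad f=\prod_jf_j .
$$
The $X_j$ are independent, so $\mathbb Ef=1$ and $\mathbb E[fX_j]=-\frac12\mathbb E|X_j|$. The triple $(X_j,X'_j,X_{j+1})$ is independent of the remaining $X_k$. Hence
$$
\mathbb E[fX'_j]=\mathbb E[f_jf_{j+1}X_j']\le4\,\mathbb E|X'_j|\le8\,\mathbb E|H_{G_j}-\langle H_{G_j}\rangle_\rho|.
$$
Use $f\le2^N$ and Jensen's inequality for the measure with density $f$. This gives
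$$
L_i(H^0)\ge-N\log2+\frac s2N\bar m(\sigma_i)-8s\sum_j\mathbb E|H_{G_j}-\langle H_{G_j}\rangle_\rho| .
$$
Averaging over $i$ and using (5.2) and (5.3), we get $\sum_ip_i\bar m(\sigma_i)\le C\sqrt g$.

*Step 5: conclusion.* Apply Proposition 4.2 to $\sigma_i$ at time $t_i$, and average using concavity of the square root. We find
$$
2y_0-C\Xi\le\langle Y\rangle_\sigma\le C(K^{-1/2}+\Xi).
$$
For large $K$ this gives $\Xi\ge c_1$, which proves the first assertion.

For the second, Lemma 3.1 shows that each of $[U-L_0,U]$ and $[U,U+L_0]$ contains at least $c\mathcal Ze^{\beta U}/\sqrt n$ eigenvalues of $H$. Some mixture of the two normalized spectral projections has energy $U$, and its operator norm is at most $C\sqrt ne^{-\beta U}/\mathcal Z$.

Since $\pi$ maximizes $S_{1+\theta}$ at energy $U$, it follows that $\Delta_\theta(\pi)\le\frac12\log n+C$. Finally, for admissible $\sigma$,
$$
\frac{\operatorname{Tr}\sigma^{1+\theta}}{\operatorname{Tr}\pi^{1+\theta}}=e^{\theta(\Delta_\theta(\sigma)-\Delta_\theta(\pi))}.\qquad∎
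$$

## 6. Sharpness of the exponents

Let $H=H^S+H^F$ be padded, where $H^F$ is the energy of the free qubits.

We cut the chain into blocks of length about $n^{1/3}$ and restore each missing bond, recording the work done to precision $n^{-1/3}$. With slightly fewer than $n^{2/3}$ bonds, the total error is $o(1)$. Conditioning on all the records could correlate distant blocks. To prevent this, the free qubits absorb the work at some bonds, where the record can then be discarded.

The construction uses a Gaussian-weighted operator Fourier transform, as in [18], and a minorization argument in the manner of Nummelin splitting [19].

### 6.1 A shallow resolution of the identity

**Proposition 6.1.** *Fix $\gamma\in(0,1)$ and $s_0\ge\beta+1$. For large $n$ there are finitely many operators $M_\xi\ge0$ with $\sum_\xi M_\xi=\mathbb I$, real numbers $E_\xi$, and a division of the indices into good and bad ones, such that:*

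1. *$\sum_\xi e^{sE_\xi}M_\xi\le2e^{sH}$ for all real $|s|\le s_0$;*
2. *for good $\xi$, the operator $M_\xi$ is a multiple of a state in $\mathcal C_{n^{1/3+\gamma}}$;*
3. *$\sum_{\xi\text{ bad}}e^{-\beta E_\xi}\operatorname{Tr}M_\xi\le\mathcal Z/n$.*

*Proof.* Constants in this proof may depend on $\gamma$ and $s_0$. We now set
$$
T=n^{1/3},\qquad\ell=\lceil T\log n\rceil,\qquad x_0=\frac{\gamma\log n}{4\beta},\qquad b=(1,u,u^2).
$$
Divide the chain into consecutive blocks $B_1,\dots,B_N$ with lengths in $[\ell,2\ell]$. Bond $j$ is the bond joining $B_j$ to $B_{j+1}$.

*Step 1: rounding.* The number $u$ is a root of $u^3+3u^2+3u-1$. The other two roots are complex conjugates of modulus $u^{-1/2}$. Diagonalizing the companion matrix shows that $u^k=b\cdot\zeta_k$ with $\zeta_k\in\mathbb Z^3$ and $|\zeta_k|\le Cu^{-k/2}$.

Let $m$ be minimal with $u^m\le1/\ell$. For $|x|\le x_0$, the greedy expansion gives
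$$
x=\lfloor x\rfloor+\sum_{k=1}^md_ku^k+ru^m,\qquad d_k\in\{0,1,2,3\},\quad 0\le r<1.
$$
Let $z$ be $\lfloor x\rfloor\zeta_0+\sum_kd_k\zeta_k$, increased by $\zeta_m$ with probability $r$. For $|x|>x_0$ let $z=0$.

Denote this law by $P(z|x)$, and the finite set of possible values by $\mathcal S$. Every $z\in\mathcal S$ satisfies $|z|\le C\sqrt\ell$ and $|b\cdot z|\le x_0+1$. For $|x|\le x_0$, the variable $b\cdot z$ has mean $x$ and range at most $1/\ell$. Hoeffding's lemma gives
$$
w_s(x):=\sum_zP(z|x)e^{sb\cdot z}\le e^{sx+s^2/\ell^2}+\mathbf 1(|x|>x_0),\qquad w_s(x)\le n^C. \tag{6.1}
$$

*Step 2: localizing the restoration of a bond.* Let $H_j$ be $H^S$ with bonds $j+1,\dots,N-1$ deleted. Thus $H_0$ is a sum of block Hamiltonians and $H_{N-1}=H^S$. Fix $j\ge1$ and define the entire function
$$
V(t)=e^{itH_j}e^{-itH_{j-1}} .
$$
It solves $V'(t)=ie^{itH_j}he^{-itH_j}V(t)$, where $h$ is bond $j$. By (AR) and Grönwall's inequality, $\|V(t+iy)\|=\|V(iy)\|\le C$ for real $t$ and bounded $y$.

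Let $V_r$ be defined like $V$, with both Hamiltonians restricted to the $r$-neighbourhood of bond $j$. Put $r_0=\lfloor\ell/3\rfloor$ and $t_0=r_0/(2v_\mu)$. The differential equation and (LR) give
$$
\|V_{r+1}(t)-V_r(t)\|\le C_\mu\ell e^{-\mu r/2}\qquad(r\ge r_0,\ |t|\le t_0).
$$
By (AR), conjugation by $e^{-sH_j/2}$ increases this norm by a factor at most $C^{2r+4}$, with $C$ independent of $\mu$. Fix $\mu$ so large that the resulting bounds still decay exponentially in $r$.

Set $\widetilde V(t)=V_{r_0}(t)$ for $|t|\le t_0$, and $\widetilde V(t)=\mathbb I$ otherwise. Summing over $r\ge r_0$ and using $\|V(is/2)\|\le C$, we get
$$
\big\|e^{-sH_j/2}\widetilde V(t)e^{sH_{j-1}/2}-V(t+is/2)\big\|\le Ce^{-c\ell}+C\,\mathbf 1(|t|>t_0). \tag{6.2}
$$

*Step 3: recording the work.* Let $a(t)=(2\pi T^2)^{-1/4}e^{-t^2/(4T^2)}$, and define
$$
K(x)=\frac1{\sqrt{2\pi}}\int e^{-ixt}a(t)\widetilde V(t)\,dt,\qquad\Phi_{j,z}(X)=\int P(z|x)\,K(x)XK(x)^\dagger\,dx .
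$$
By Plancherel's theorem, $\sum_z\Phi_{j,z}(X)=\int a^2\,\widetilde VX\widetilde V^\dagger dt$, which is a unital channel. Maps belonging to different bonds act on disjoint intervals. We claim that
$$
\sum_ze^{sb\cdot z}\,\Phi_{j,z}(e^{sH_{j-1}})\le(1+CT^{-2})\,e^{sH_j}. \tag{6.3}
$$

For operator-valued functions, put $\|f\|_*=\|\int ff^\dagger\|^{1/2}$. This norm is preserved by the Fourier transform. Inequality (6.3) says that $\|w_s^{1/2}\widetilde A\|_*^2\le1+CT^{-2}$, where $\widetilde A=e^{-sH_j/2}Ke^{sH_{j-1}/2}$.

Let $A$ be the Fourier transform of $a(t)V(t+is/2)$. Since $t_0\ge cT\log n$, (6.2) gives $\|A-\widetilde A\|_*\le Ce^{-c\log^2n}$. As $w_s\le n^C$, it suffices to treat $A$.

For real $s'$, shifting the contour shows that $e^{s'x/2}A(x)$ is the Fourier transform of
$$
a(t-is'/2)\,V\big(t+i(s-s')/2\big).
$$
With $s'=s$ the operator factor is unitary, so $\|e^{sx/2}A\|_*^2=e^{s^2/(8T^2)}$. With $s'=\pm16\beta/\gamma$ it is bounded, so
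$$
\|\mathbf 1(|x|>x_0)A\|_*^2\le Ce^{-|s'|x_0}=Cn^{-4}.
$$
Together with (6.1), these bounds prove (6.3).

*Step 4: the resolution.* For $k\in\mathbb Z^3$, let $\Pi_{j,k}$ project onto the configurations of the free qubits of $B_j$ whose three occupation numbers are $k$. Put $d_j(k)=\operatorname{Tr}\Pi_{j,k}$. Let $\omega$ range over an eigenbasis of $H_0$ consisting of products over blocks, with eigenvalues $E_\omega$. The operators
$$
\Big(\prod_{j<N}\Phi_{j,z_j}\Big)(|\omega\rangle\langle\omega|)\otimes\bigotimes_{j\le N}\Pi_{j,k_j},\qquad\text{with labels}\quad E_\omega+\sum_{j<N}b\cdot z_j+\sum_{j\le N}b\cdot k_j, \tag{6.4}
$$
sum to $\mathbb I$ by unitality. Apply (6.3) for $j=1,\dots,N-1$ in turn. Since $N/T^2\le1/\log n$, the family (6.4) satisfies property 1. This property survives splitting operators and merging operators with equal labels, which is all that we do next.

The thermal law $P_j(k)\propto d_j(k)e^{-\beta b\cdot k}$ is a product of three binomial laws. By Stirling's formula, it is comparable to $\ell^{-3/2}$ within any fixed multiple of $\sqrt\ell$ of its mean. Let $\mathcal K_j$ be the set of lattice points within $\sqrt\ell$ of the mean. For $z\in\mathcal S$ define
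$$
q_j(k,z)=\mathbf 1(k+z\in\mathcal K_j)\,\frac{\min_{z'\in\mathcal S}d_j(k+z-z')}{d_j(k)}\in[0,1].
$$
If $k+z\in\mathcal K_j$, then $q_j(k,z)\ge ce^{-2\beta x_0}=cn^{-\gamma/2}$. Therefore
$$
\sum_kP_j(k)\,q_j(k,z)\ge cn^{-\gamma/2}\qquad\text{for every }z\in\mathcal S. \tag{6.5}
$$

Split each operator (6.4) by *marking* each bond $j$ independently with probability $q_j(k_j,z_j)$. At a marked bond, retain only $k'_j=k_j+z_j$ and sum over $z_j$. The retained data form the index $\xi$, and the resulting sum is $M_\xi$. The label $E_\xi$ is determined by $\xi$.

*Step 5: bad indices.* Call $\xi$ bad if it has at least $n^{\gamma/2}\log^2n$ consecutive unmarked bonds.

Before merging, weight each operator by its trace times $e^{-\beta\cdot\text{label}}$. By property 1, the total weight is at most $2\mathcal Z$. Given $\omega$ and $(z_j)$, the $k_j$ are independent with laws $P_j$. The marks are then independent, with probabilities bounded below by (6.5). The bad weight is therefore at most $2\mathcal ZNe^{-c\log^2n}$, which proves property 3.

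*Step 6: depth.* At a marked bond, the definition of $q_j$ makes the sum over $z_j$ a constant multiple of the channel
$$
X\longmapsto\sum_z\Phi_{j,z}(X)\otimes\frac{\Pi_{j,k'_j-z}}{d_j(k'_j-z)} .
$$
This channel acts inside $B_j\cup B_{j+1}$. The remaining factors of $M_\xi$ form a tensor product of positive operators over the intervals between marked bonds.

If $M_\xi\ne0$, prepare these operators, normalized, in parallel. Then apply the channels at the even marked bonds, followed by those at the odd ones. For good $\xi$ the depth is $O(\ell n^{\gamma/2}\log^2n)$, which is at most $n^{1/3+\gamma}$ for large $n$. ∎

### 6.2 Approximation of the minimizer and of the value

*Proof of Theorem 2.5.* Put $N_E=\sum_{E_\xi\le E}M_\xi$. Property 1 gives, for $0\le s\le s_0$,
$$
N_E\le2e^{-s(H-E)},\qquad\mathbb I-N_E\le2e^{s(H-E)}. \tag{6.6}
$$

*Part 1.* Take $s=s_0\ge4\beta+1$. Since $0\le N_E\le\mathbb I$, (6.6) shows that $N_E-\mathbf 1(H\le E)$ sends a unit eigenvector of energy $E'$ to a vector of norm at most $\sqrt2e^{-s|E'-E|/2}$. Summing over an eigenbasis,
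$$
\|N_E-\mathbf 1(H\le E)\|_1\le\sqrt2\,\mathcal Ze^{\beta E}\int e^{-s|E'-E|/4}\,d\nu(E')\le\frac{C\mathcal Ze^{\beta E}}{s\sqrt n}.
$$
The last inequality uses Lemma 3.1 with $\eta=1/s$. It holds for large $n$, with $C$ independent of $s$ and $E$.

Integrate against the positive measure $-dp(E)$, with $p$ as in Lemma 3.2. Integration by parts and (3.2) give
$$
\Big\|\sum_\xi p(E_\xi)M_\xi-\pi\Big\|_1\le\frac{C\beta}{s\sqrt n}\int F(E)\,dE\le\frac Cs .
$$
By (3.2) and property 3, the bad indices contribute trace at most $C/\sqrt n$. Delete them and normalize. The result is a state in $\mathcal C_{n^{1/3+\gamma}}$ at distance at most $C/s+o(1)$ from $\pi$. Since $s$ is arbitrarily large, part 1 follows.

*Part 2.* Take $s_0=\beta+1$, and let $\sigma$ be the normalized sum of the good $M_\xi$ with $E_\xi\le U$.

By (6.6) with $s=1$, the operator $N_U$ has expectation at least $1/2$ in every eigenvector of energy at most $U-\log4$. Lemma 3.1 then gives $\operatorname{Tr}N_U\ge c\mathcal Ze^{\beta U}/\sqrt n$. The bad indices contribute at most $\mathcal Ze^{\beta U}/n$. Hence
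$$
\sigma\le C\sqrt n\,\mathcal Z^{-1}e^{-\beta U}N_U .
$$
As $N_U\le\mathbb I$, this yields $S_{1+\theta}(\sigma)\ge\beta U+\log\mathcal Z-C\log n$. By (6.6) with $s=\beta+1$, it also yields $\langle e^{H-U}\rangle_\sigma\le C\sqrt n$, and so $\langle H\rangle_\sigma\le U+C\log n$.

We have shown that, for each $\gamma'>0$ and all large $m$, a chain of length $m$ has a state in $\mathcal C_{m^{1/3+\gamma'}}$ with gap at most $C\log m$.

For large $D$, cut the chain into intervals of length $m=\lfloor D^{3-\gamma/2}\rfloor$ and at most one shorter interval. Choose $\gamma'$ so that $(3-\gamma/2)(1/3+\gamma')\le1$. Take the product of the states just constructed, using the maximally mixed state on an interval of bounded length.

Rényi entropies add under tensor products, and each deleted bond changes the gap by at most $C$. The product therefore lies in $\mathcal C_D$ and has gap at most
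$$
C\frac nm\log m+C\log n\le C_\gamma(nD^{\gamma-3}+\log n).
$$
For bounded $D$, the maximally mixed state has gap at most $Cn$, which suffices. ∎
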